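\documentclass[aps,pre,twocolumn]{revtex4}

\usepackage{amsmath}

\begin{document}

\title{The resolution limit of modularity from a single move}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Maximizing modularity cannot separate communities that are too small
compared with the number $L$ of links of the network [Fortunato and
Barth\'elemy, Proc. Natl. Acad. Sci. USA {\bf 104}, 36 (2007)]. We
derive this result from one move on partitions, whose effect is found
by counting links and pairs of half-links. The move gives the exact
condition for two modules to be merged, the extreme scales
$\sqrt{L/2}$ and $L/4$, and the scale $\sqrt{2L}$ below which an
optimal partition does not split a connected component. The merging
condition already has a one-line proof, which we do not shorten. The
simplification is that the same line now also proves the statement on
optimal partitions, for which a separate argument has been used. We
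illustrate the result on a ring of cliques and on loosely knit modules.
\end{abstract}

\maketitle

\section{Introduction}

A standard way to find the communities of a network is to search for
the partition of its nodes with the largest
\textit{modularity}~\cite{NG}. Exact maximization is
NP-hard~\cite{Brandes}, but fast heuristics~\cite{Newman,Blondel} have
made the method very popular, so it matters what the maximum can
reveal.

Fortunato and Barth\'elemy~\cite{FB} discovered that the method has a
\textit{resolution limit}. For a network with $L$ links, they found the
exact condition under which modularity prefers the union of two modules
to the two modules taken separately. For modules of equal size the
threshold is about $\sqrt{L/2}$ internal links when they are attached
by single links, and it rises to $L/4$ when they are strongly
interconnected. Hence a group with fewer than about $\sqrt{2L}$ links
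may be reported as one module even if it consists of cliques joined by
bridges. Related quality functions behave similarly~\cite{Kumpula}.

The shortest proofs we know treat this result in two parts. The
condition for a pair of modules follows in one line from the change of
modularity in a merger~\cite{Newman}, as explained in
Refs.~\cite{Fortunato,Good}. The scale $\sqrt{2L}$ is established by
McDiarmid and Skerman~\cite{MSsurvey} in the following form: no optimal
partition splits a connected component with fewer than $\sqrt{2L}$
links. They start from the fact that optimal modules are
connected~\cite{Brandes}, and merge all $k$ modules of the component.
They then bound the gain by the $k-1$ links of a spanning tree, and the
loss by the Cauchy--Schwarz inequality. Another proof goes through a
finer theorem on graph expansion~\cite{LMS}.

In this paper both parts come from one move, which takes a piece out of
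each of two modules and joins the two pieces. We need no preliminary
lemma on optimal partitions, no spanning tree and no estimate for $k$
modules. The conclusion is also slightly more general than that of
Ref.~\cite{MSsurvey}, since it applies inside connected networks. The
ingredients are familiar: the move combines the merger of
Ref.~\cite{Newman} with the splitting of a disconnected module of
Ref.~\cite{Brandes}, and half-links were used to explain the resolution
limit in Ref.~\cite{Fortunato}. For the pair condition taken alone, our
count is the known one-line computation in other words, and we claim no
improvement on it.

Section~\ref{sec2} reads modularity as a count. Section~\ref{sec3}
recovers the maximal modularity of Ref.~\cite{FB}; it is not needed for
the main proof, which is in Section~\ref{sec4}. Examples follow in
Section~\ref{sec5} and conclusions in Section~\ref{sec6}.

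\section{Modularity}
\label{sec2}

We consider undirected, unweighted networks with $L\geq 1$ links and no
isolated nodes. Each link consists of two halves, or \textit{stubs},
one at each end. A set of nodes $X$ has $l_X$ links inside it and
carries $d_X$ stubs, so that $d_X$ is its total degree. Two disjoint
sets $X$ and $Y$ are joined by $l_{XY}$ links.

We call \textit{module} any class of a partition of the nodes. A link
is \textit{internal} if its ends are in the same module and
\textit{cut} otherwise. A partition into $m$ modules has
modularity~\cite{NG}
\begin{equation}
Q=\sum_{s=1}^{m}\Big[\frac{l_s}{L}-\Big(\frac{d_s}{2L}\Big)^2\Big],
\label{eq:def}
\end{equation}
and is \textit{optimal} if no partition has a larger $Q$. Clearing
denominators, Eq.~(\ref{eq:def}) reads
\begin{equation}
4L^2Q=4L\,I-T.
\label{eq:count}
\end{equation}
Here $I=\sum_s l_s$ counts the internal links, and $T=\sum_s d_s^2$
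counts the ordered pairs of stubs, distinct or not, that share a
module. An internal link thus earns $4L$ and such a pair costs $1$.

\section{The most modular network}
\label{sec3}

The scale $\sqrt{L}$ can be seen by completing a square. Let $C=L-I$ be
the number of cut links. Since $\sum_s d_s=2L$, we have
\[
\sum_s\big(d_s-2\sqrt{L}\big)^2=T-8L^{3/2}+4Lm,
\]
and Eq.~(\ref{eq:count}) becomes
\begin{equation}
Q=1-\frac{2}{\sqrt{L}}-\frac{C-m}{L}
-\sum_s\frac{\big(d_s-2\sqrt{L}\big)^2}{4L^2}.
\label{eq:square}
\end{equation}
If the modules form a ring with single links between neighbors, as in
Ref.~\cite{FB}, then $C=m$. Hence $Q\leq 1-2/\sqrt{L}$, with equality
exactly when each module has $2\sqrt{L}$ stubs, that is, $\sqrt{L}-1$
internal links. In any connected network $C\geq m-1$, which gives the
bound $Q\leq 1-2/\sqrt{L}+1/L$ of Ref.~\cite{MSregular}.

\section{The resolution limit}
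\label{sec4}

Take any partition and two of its modules, ${\cal M}_1$ and
${\cal M}_2$. Choose $X\subseteq{\cal M}_1$ with no link to the rest of
${\cal M}_1$, and $Y\subseteq{\cal M}_2$ with no link to the rest of
${\cal M}_2$. The move consists in taking $X$ and $Y$ out of their
modules and making $X\cup Y$ a new module.

No internal link gets cut, and the $l_{XY}$ links between $X$ and $Y$
become internal. The only ordered pairs of stubs that newly share a
module are the $2d_Xd_Y$ pairs with one stub in $X$ and one in $Y$. By
Eq.~(\ref{eq:count}),
\begin{equation}
2L^2\,\Delta Q\;\geq\;2L\,l_{XY}-d_Xd_Y .
\label{eq:move}
\end{equation}
Equality holds if $X$ and $Y$ are the whole modules, because then no
pair of stubs is separated. The resolution limit follows from two
choices of $X$ and $Y$.

First take the whole modules, joined by $l_{12}$ links. We obtain the
main result of Ref.~\cite{FB}: \textit{whatever their internal
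structure and the partition of the remaining nodes, merging two modules
changes the modularity by}
\begin{equation}
\Delta Q=\frac{2L\,l_{12}-d_1d_2}{2L^2}.
\label{eq:pair}
\end{equation}
\textit{If $d_1d_2<2L\,l_{12}$, no optimal partition has both of them
as modules.} In the variables of Ref.~\cite{FB}, $l_{12}=a_1l_1$ and
$d_i=(a_i+b_i+2)l_i$ with $l_i>0$. Keeping the modules apart is
therefore strictly better exactly when
\begin{equation}
l_2>\frac{2La_1}{(a_1+b_1+2)(a_2+b_2+2)},
\end{equation}
which is the original form of the condition. For $l_1=l_2=l$ its two
extreme cases are the following.
\begin{itemize}
\item The modules share one link, and each has one link to the rest of
the network. Then $d_1=d_2=2l+2$, and merging raises $Q$ exactly when
\begin{equation}
l+1<\sqrt{L/2}.
\label{eq:min}
\end{equation}
This is the lower scale of Ref.~\cite{FB}, where the term $1$ is
dropped. It applies in particular to cliques.
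\item The modules share $2l$ links and have no other external link.
Then $d_1=d_2=4l$, and merging raises $Q$ exactly when
\begin{equation}
l<L/4.
\label{eq:max}
\end{equation}
This is the upper scale. It cannot be exceeded: for any two modules
$d_i\geq 2l_i+l_{12}\geq\sqrt{8l_il_{12}}$, so $\Delta Q>0$ forces
$\sqrt{l_1l_2}<L/4$.
\end{itemize}

Next take a set of nodes ${\cal S}$ with
\begin{equation}
d_{\cal S}/2<\sqrt{2L},
\label{eq:small}
\end{equation}
and an optimal partition that cuts every link leaving ${\cal S}$.
Suppose that it also cuts a link inside ${\cal S}$, with ends in
${\cal M}_1$ and ${\cal M}_2$. The sets $X={\cal M}_1\cap{\cal S}$ and
$Y={\cal M}_2\cap{\cal S}$ are allowed in the move, since no internal
link leaves ${\cal S}$. But $l_{XY}\geq 1$ and
$d_Xd_Y\leq(d_{\cal S}/2)^2<2L$, so the move raises $Q$, a
contradiction. We conclude that \textit{an optimal partition that cuts
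all links leaving a set satisfying Eq.~(\ref{eq:small}) cuts no link
inside it.} This completes the proof of the resolution limit.

\section{Consequences}
\label{sec5}

If the set ${\cal S}$ above is connected, it lies in a single module.
It is then the whole module, as otherwise detaching it would lower $T$
without changing $I$. An optimal partition can therefore never display
${\cal S}$ as a union of two or more modules, however well defined they
are.

For a connected component no link leaves ${\cal S}$, and
$d_{\cal S}/2=l_{\cal S}$. Thus \textit{a component with fewer than
$\sqrt{2L}$ links is a module of every optimal partition}, which is the
statement of Ref.~\cite{MSsurvey}. As observed there, the constant is
sharp. If ${\cal S}$ consists of two halves of equal total degree
joined by one link and $d_{\cal S}/2>\sqrt{2L}$, Eq.~(\ref{eq:pair})
shows that splitting it raises $Q$.

As an example, consider a ring of $n\geq 3$ cliques with $l$ links
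each, in which neighbors are joined by single links. Here $L=n(l+1)$,
so by Eq.~(\ref{eq:min}) the partition into cliques is not optimal once
$n>2l+2$.

For $30$ cliques of five nodes, the case discussed in Ref.~\cite{FB},
we can identify the optimum itself by bounding the cost per stub, a
device described in Ref.~\cite{MSsurvey}. We have $L=330$. If $o_s$
links leave module $s$, Eq.~(\ref{eq:count}) gives
\begin{equation}
4L^2(1-Q)=\sum_s c_s,\qquad c_s=660\,o_s+d_s^2.
\end{equation}
A module containing some but not all nodes of a clique has $o_s\geq 4$,
so $c_s\geq 2\sqrt{2640}\,d_s>74\,d_s$. The whole network has
$c_s=660\,d_s$. Any other module is a union of $j<30$ cliques, with
$d_s=22j$ and $o_s\geq 2$, so
\[
c_s-74\,d_s\geq 44(j-2)(11j-15)\geq 0.
\]
Hence $c_s\geq 74\,d_s$ always, with equality only for two neighboring
cliques. Summing over $s$ gives $Q\leq 293/330\approx 0.888$, attained
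only by the two ways of grouping the cliques into neighboring pairs.

In either optimum, half of the links between cliques are still cut. The
resolution limit thus says that two small linked modules cannot both
appear in an optimal partition; it does not say that they end up
together. The same example shows that the hypothesis on the links
leaving ${\cal S}$ cannot be dropped.

One remark of Ref.~\cite{FB} needs a different constant. In Section~V
of its preprint version, the scale $\sqrt{L/2}$ is said to force the
merger of any two linked modules, including fuzzy ones. Take $L=500$
and two cliques of five nodes that share one link and have $18$ further
external links each. They are communities in the weak sense of
Ref.~\cite{Radicchi}, and $l=10$ satisfies Eq.~(\ref{eq:min}). Yet
$d_1d_2=39^2>2L$, so merging them lowers $Q$. For modules with at most
$2l_i$ external links we have $d_i\leq 4l_i$, and Eq.~(\ref{eq:pair})
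guarantees that merging two linked ones raises $Q$ when
\begin{equation}
\sqrt{l_1l_2}<\sqrt{L/8}.
\end{equation}
The case $d_i=4l_i$, $l_{12}=1$ shows that this constant is the best
possible.

\section{Conclusions}
\label{sec6}

Modularity rewards each internal link with an amount proportional to
$L$, while the price of keeping two stubs together is fixed. One link
therefore pays for joining any two pieces whose total degrees have a
product below $2L$. Applied to whole modules, this observation is the
known merging condition, with its scales $\sqrt{L/2}$ and $L/4$.
Applied to the parts of two modules that lie in a small set, it gives
the scale $\sqrt{2L}$ for optimal partitions with no further machinery.

These statements are deterministic and hold for every network. How
often the modules found in real data conceal smaller ones is an
empirical question, examined in Ref.~\cite{FB}, which our argument does
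not address.

\end{document}
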